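# Factor-Augmented Panel Regressions with Many Factors and the Sign of Treatment Effect Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis and Weidner (2026) show that a panel regression that removes a slowly growing number of principal components estimates a variance-weighted average of treatment effects. We ask what it estimates when a fixed fraction of the components is removed. The limit is again a weighted average, and we derive the weights. They can be negative. In square panels with multiplicative heteroskedasticity, they move from variance weights to an additive form of inverse-variance weights as the fraction goes from zero to one. For every positive fraction, the limit can be any real number, even with a binary treatment, strict overlap, and all effects between one and two. Interactive fixed effects can also reverse the sign. We then characterize the rules for shrinking singular values that avoid this problem: the weights are non-negative in every design if and only if the rule preserves the order of the singular values. One such rule is doubly robust for the unweighted average effect in square panels.

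## 1 Introduction

Removing principal components is a common way to control for latent confounders in a panel of $n$ units and $T$ periods. The leading examples are the principal components (PC) estimator of Greenaway-McGrevy, Han and Sul (2012) and the interactive fixed effects (IFE) estimator of Bai (2009). Juodis and Weidner (2026), henceforth JW, give both a model-free interpretation. If the number of factors $R$ grows slowly, both converge to an average of conditional effects weighted by the conditional variance of the regressor, as in Angrist (1998). These weights are non-negative.

In practice $R$ need not be small relative to the panel. In the simulations of JW, $R/n$ lies between $0.105$ and $0.4$. The surplus components then remove part of the idiosyncratic variation in the regressor, and they remove it unevenly across cells. This suggests that the number of factors determines the estimand. Which average of treatment effects does a given $R$ select, and are its weights still non-negative?

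This paper answers these questions for $R/\min(n,T)\to\rho\in(0,1)$. We treat the PC estimator as one member of a class of estimators that apply a filter $f$ to the singular values of the regressor matrix. Each converges to a weighted average of conditional effects, with weights given by one formula (Theorem 1).

For the PC estimator, these weights can reverse the ranking implied by variance weighting (Theorem 2). Their negative part can be arbitrarily large at every $\rho>0$ (Theorem 3). A filter has non-negative weights in all designs exactly when $sf(s)$ is nondecreasing (Theorem 4). Thus deleting the leading components can produce negative weights, whereas capping them cannot. In square panels, a ridge filter with a vanishing penalty gives every unit and every period the same total weight (Theorem 5). The IFE estimator is governed by the same formula and can also have the wrong sign (Theorem 6).

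Earlier work on surplus factors concerns a common slope, with $R$ fixed or small relative to the panel. See Moon and Weidner (2015), Freeman and Weidner (2023), and Liao, Tong, Wang and Xiu (2026). The inference methods of Freeman and Kristensen (2026) and Chen and Freeman (2026) also target a common slope. Negative weights are familiar from two-way fixed effects regressions (de Chaisemartin and D'Haultfœuille, 2020).

Apart from JW, the closest paper is Cardoso, Ferman and Fernandes (2026). They show that IFE can absorb heterogeneous effects when treatment has common timing, and note that this design falls outside the assumptions of JW. Our mechanism is different. Treatment varies idiosyncratically in every cell, and in our examples the same estimators with few factors have a non-negatively weighted limit.

The idea of capping singular values to remove confounding is due to Ćevid, Bühlmann and Meinshausen (2020), who study sparse regression with constant coefficients. Bühlmann and Ćevid (2020) suggest informally that preserving the order of the singular values may be useful. Theorem 4 gives that suggestion an exact meaning under heterogeneous effects. Our tools come from the theory of random matrices with a variance profile: the moment method (Anderson and Zeitouni, 2006) and the Dyson equation (Hachem, Loubaton and Najim, 2006; Ajanki, Erdős and Krüger, 2019).

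Section 2 introduces the estimators and the spectral objects that determine their limits. Section 3 states the results. Section 4 discusses their scope, and Section 5 concludes. All proofs are in the Appendix.

*Notation.* We write $\langle A,B\rangle=\mathrm{Tr}(A'B)$, $\|A\|_2$ for the Frobenius norm, $\|A\|$ for the spectral norm, $s_1(A)\ge s_2(A)\ge\dots$ for the singular values, and $A_R$ for a best rank-$R$ approximation. The pair $(U,V)$ is a generic copy of $(U_i,V_t)$. Inside expectations, functions of $(u,v)$ are evaluated at $(U,V)$.

## 2 Spectral filters and local spectra

### 2.1 Setup and estimators

As in JW, the outcome and the scalar regressor are generated by $(Y_{it},X_{it})=G(U_i,V_t,\varepsilon_{it})$ for an unknown measurable function $G$. Define

$$\sigma^2(u,v)=\mathrm{Var}(X_{it}\mid U_i=u,V_t=v),\qquad \beta(u,v)=\frac{\mathrm{Cov}(Y_{it},X_{it}\mid U_i=u,V_t=v)}{\sigma^2(u,v)}.$$

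The estimand of JW is $\beta^*=\mathbb E[w^*\beta]$, where $w^*=\sigma^2/\mathbb E\sigma^2$.

**Assumption 1.**

1. The sequences $(U_i)$ and $(V_t)$ are strictly stationary and ergodic, and $\varepsilon_{it}$ is i.i.d. over $(i,t)$. The three collections are mutually independent.
2. $Y_{it}$ and $X_{it}$ have finite second moments, their conditional variances are bounded functions of $(u,v)$, and $\sigma^2(U,V)>0$ almost surely.
3. $n,T\to\infty$ with $n\le T$ and $n/T\to\gamma\in(0,1]$.

The restriction $n\le T$ is a normalization, since the panel can be transposed. By a *design* we mean a data generating process that satisfies Assumption 1.

The two estimators studied by JW are

$$\widehat\beta_{\rm PC}=\frac{\langle Y,X-X_R\rangle}{\|X-X_R\|_2^2},\qquad \widehat\beta_{\rm IFE}\in\operatorname*{argmin}_b\ \min_{\mathrm{rank}(M)\le R}\|Y-bX-M\|_2^2 .$$

Let $\mathcal F$ be the linear space of odd functions $f$ that are continuous at zero, satisfy $f(x)=o(|x|)$ at infinity, and are continuously differentiable outside finitely many break points. At the break points, $f$ and $f'$ must have finite one-sided limits. We take $f$ to be left-continuous on $(0,\infty)$. A *filter* is an $f\in\mathcal F$ that is non-negative on $[0,\infty)$.

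For a matrix with singular value decomposition $A=\sum_r s_ra_rb_r'$, put $f(A)=\sum_rf(s_r)a_rb_r'$. The *filtered estimator* is

$$\widehat\beta_f=\frac{\langle Y,f(X/\sqrt T)\rangle}{\langle X,f(X/\sqrt T)\rangle}.\tag{1}$$

On this scale the idiosyncratic singular values are of order one, while those of strong factors diverge. The condition $f(s)=o(s)$ therefore removes the confounders. The PC estimator uses the filter $s\,1\{s\le\theta\}$ with a data-dependent threshold $\theta$.

There is a useful second reading of (1). With $A=X/\sqrt T$, let $F=\sum_{s_r>0}\sqrt{f(s_r)/s_r}\,a_ra_r'$. Then $\widehat\beta_f$ is pooled OLS of $FY$ on $FX$, and this transformation replaces each singular value $s$ of $A$ by $\sqrt{sf(s)}$.

### 2.2 Local spectra

A *profile* is a bounded measurable function $S(u,v)\ge0$. It is *positive* if $S(U,V)>0$ almost surely. Its Dyson equation is

$$-\frac1{m_u(z)}=z+\mathbb E[S(u,V)\widetilde m_V(z)],\qquad -\frac1{\widetilde m_v(z)}=z+\gamma\,\mathbb E[S(U,v)m_U(z)].\tag{2}$$

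We use Theorem 2.1 of Ajanki, Erdős and Krüger (2019). For $\operatorname{Im}z>0$, system (2) has a unique bounded solution with positive imaginary parts. Moreover,

$$m_u(z)=\int\frac{\mu_u(dx)}{x-z},\qquad \widetilde m_v(z)=\int\frac{\nu_v(dy)}{y-z}$$

for measurable families of symmetric probability measures supported in $[-2\sqrt{\sup S},2\sqrt{\sup S}]$. Their theorem is applied on the disjoint union of the two type spaces, with masses $\gamma/(1+\gamma)$ and $1/(1+\gamma)$.

One can think of $\mu_u$ as the distribution of the singular values, symmetrized about zero, on which a unit of type $u$ loads. The measure $\nu_v$ plays the same role for a period. Let $\mu=\mathbb E\mu_U$ and $\nu=\mathbb E\nu_V$, and define

$$K_f(u,v)=\iint\frac{xf(x)-yf(y)}{x^2-y^2}\,\mu_u(dx)\,\nu_v(dy).\tag{3}$$

For a positive profile, Lemmas 1 and 2 show that $\mu$ has a density and that (3) converges absolutely for almost every $(u,v)$.

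Given $\rho\in(0,1)$, choose $\theta$ with $\mu(|x|>\theta)=\rho$. Write $K_\rho$ for (3) with $f(x)=x1\{|x|\le\theta\}$, so that

$$K_\rho(u,v)=\mu_u([-\theta,\theta])\,\nu_v([-\theta,\theta])-\iint_{|x|\wedge|y|\le\theta<|x|\vee|y|}\frac{x^2\wedge y^2}{|x^2-y^2|}\,\mu_u(dx)\,\nu_v(dy).\tag{4}$$

Also put $L_\rho=\int_{|x|\le\theta}x^2\,d\mu>0$. Neither object depends on the choice of $\theta$, and $K_\rho$ is unchanged when $S$ is multiplied by a positive constant. We write $K_\rho[S]$ and $L_\rho[S]$ to display the profile. In Section 3 the profile is $\sigma^2$ unless another one is shown.

## 3 Results for many factors

### 3.1 The probability limit

**Theorem 1 (Limit of filtered and PC estimators).** *Let Assumption 1 hold.*

*(a) For every filter with $\int xf(x)\,d\mu>0$,*

$$\widehat\beta_f\to_P\beta_f:=\mathbb E[w_f\beta],\qquad w_f=\frac{\sigma^2K_f}{\int xf(x)\,d\mu}.$$

*The weights have mean one, and their margins $\mathbb E[w_f\mid U]$ and $\mathbb E[w_f\mid V]$ are non-negative.*

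*(b) If $R/n\to\rho\in(0,1)$, then*

$$\widehat\beta_{\rm PC}\to_P\beta_\rho:=\mathbb E[w_\rho\beta],\qquad w_\rho=\sigma^2K_\rho/L_\rho .$$

The conditional means of $Y$ and $X$ do not appear in the limit, so the confounding is removed completely. What changes relative to JW is the factor $K_\rho$. The first term in (4) is the product of the shares of the unit's and the period's spectra that survive. The second term comes from pairs of singular values on opposite sides of the threshold, and it can only lower the weight.

**Corollary 1 (Limits on the distortion).** *In the setting of Theorem 1:*

*(a) Let $\delta=1-L_\rho/\mathbb E\sigma^2$ be the share of idiosyncratic variance removed. Then*

$$\delta\le\frac{4\rho\sup\sigma^2}{\mathbb E\sigma^2},\qquad|\beta_\rho-\beta^*|\le\frac{\delta}{1-\delta}\operatorname{ess\,sup}|\beta-\beta^*|.$$

*(b) If $\sigma^2$ depends only on $u$, or only on $v$, then $w_f\ge0$.*

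*(c) If $\beta$ is bounded and additive in $u$ and $v$, then $\operatorname{ess\,inf}\beta\le\beta_f\le\operatorname{ess\,sup}\beta$.*

For a fixed design with bounded effects, part (a) recovers $\beta^*$ as $\rho\downarrow0$. Parts (b) and (c) show that a sign reversal requires heteroskedasticity in both dimensions and an interaction in the effects.

### 3.2 Negative weights

At the other end of the range of $\rho$, the weights have a closed form.

**Theorem 2 (From variance weights to inverse-variance weights).** *Let Assumption 1 hold with $\gamma=1$ and $\sigma^2(u,v)=a(u)b(v)$, where $a$ and $b$ are positive, bounded, and bounded away from zero. As $\rho\uparrow1$,*

$$w_\rho(u,v)\to\frac{1/a(u)}{\mathbb E[1/a]}+\frac{1/b(v)}{\mathbb E[1/b]}-1$$

*in essential supremum norm.*

For example, let $a$ and $b$ each take the values $1$ and $9$ with equal probability. The four groups of cells receive the following total weights.

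| Unit and period variance | low, low | low, high | high, low | high, high |
|---|---|---|---|---|
| $\rho\downarrow0$ | 0.01 | 0.09 | 0.09 | 0.81 |
| $\rho\uparrow1$ | 0.65 | 0.25 | 0.25 | −0.15 |

Suppose the effect is $10$ in the last group and $1$ elsewhere. Then the estimand goes from $8.29$ to $-0.35$ as factors are added.

Negative weights are not confined to large $\rho$.

**Theorem 3 (The PC limit can be any number).** *Fix $\gamma\in(0,1]$, $\rho\in(0,1)$ and $b\in\mathbb R$. There is a design with finitely many unit and period types such that:*

1. *$X_{it}$ is binary, with propensity score bounded away from zero and one;*
2. *$Y_{it}=\beta(U_i,V_t)X_{it}$ with $1\le\beta\le2$;*
3. *$\widehat\beta_{\rm PC}\to_Pb$ whenever $R/n\to\rho$.*

The conditional means in this design have finite rank, so there is no approximation error. With a sufficiently large fixed $R$, Theorem 1 of JW gives $\widehat\beta_{\rm PC}\to_P\beta^*\in[1,2]$.

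The mechanism is visible in a $2\times2$ matrix. Take $X=\begin{pmatrix}\lambda&1\\1&0\end{pmatrix}$, $Y_{it}=\beta_{it}X_{it}$ and $R=1$. The surviving singular value is approximately $1/\lambda$, so more treatment in the first cell leaves less residual variation. As $\lambda\to\infty$, the estimator tends to $\beta_{12}+\beta_{21}-\beta_{11}$. The proof builds a long chain of such comparisons from blocks of random entries.

### 3.3 Which filters have non-negative weights?

**Theorem 4 (Characterization).** *Fix $\gamma\in(0,1]$ and a filter $f$. Consider all designs with $\int xf(x)\,d\mu>0$. The following are equivalent.*

*(a) The function $s\mapsto sf(s)$ is nondecreasing on $[0,\infty)$.*

*(b) In every such design, $w_f\ge0$ almost surely.*

*(c) In every such design with $\beta>0$ almost surely, $\beta_f>0$.*

In the pooled OLS reading of (1), condition (a) says that the transformation preserves the order of the singular values. The PC estimator violates it, because it turns the largest singular values into the smallest.

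The repair is to lower the leading singular values to the threshold instead of to zero. This is the trim transform of Ćevid, Bühlmann and Meinshausen (2020). It corresponds to

$$f^{\rm trim}_\theta(s)=\min\{s,\theta^2/s\}.$$

By Theorem 4, this is the pointwise smallest filter that equals $s$ on $[0,\theta]$ and has non-negative weights in every design. It can be tuned by the same number $R$.

**Corollary 2 (Capping $R$ components).** *Let Assumption 1 hold, let $R/n\to\rho\in(0,1)$, and put $\widehat\theta=s_{R+1}(X/\sqrt T)$. For $f=f^{\rm trim}_{\widehat\theta}$ we have $\widehat\beta_f-\beta_f\to_P0$, and $\beta_f$ is a non-negatively weighted average of the effects $\beta(u,v)$.*

### 3.4 Equal weights for units and periods

The boundary case in Theorem 4 is a constant $sf(s)$. It is approached by the ridge filters $f(s)=s/(s^2+\eta^2)$ as $\eta\downarrow0$. These give

$$\widehat\beta_\eta^{\rm ridge}=\frac{\mathrm{Tr}[YX'(XX'+T\eta^2I)^{-1}]}{\mathrm{Tr}[XX'(XX'+T\eta^2I)^{-1}]}.$$

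Call a weight function *balanced* if it is non-negative and both of its margins equal one. Write $\ddot h=h-\mathbb E[h\mid U]-\mathbb E[h\mid V]+\mathbb Eh$ for the interaction part of a function $h$.

**Theorem 5 (Ridge weights and the average effect).** *Let Assumption 1 hold with $\gamma=1$ and $\kappa=\sup\sigma^2/\inf\sigma^2<\infty$. As $\eta\downarrow0$, the ridge weights converge in $L^2$ to the unique balanced weight function $w^\circ$ that minimizes $\mathbb E[w\log(w/w^*)]$. With $l=\log\sigma^2$,*

$$\Big|\lim_{\eta\downarrow0}\operatorname*{plim}_{n,T\to\infty}\widehat\beta^{\rm ridge}_\eta-\mathbb E\beta\Big|\le\kappa^2\,\big(\mathbb E\ddot\beta^2\big)^{1/2}\big(\mathbb E\ddot l^{\,2}\big)^{1/2}.$$

Thus the limit is the unweighted average effect if either the effects are additive or the variances are multiplicative. No conditional variance has to be estimated or inverted, in contrast to the proposal in Section 4.2 of JW.

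The weights $w^\circ$ are the Sinkhorn (1964) scaling of $\sigma^2$. The link between matrix scaling and Dyson equations is known; see Cook, Hachem, Najim and Renfrew (2018) and Landa and Kluger (2023). Here it identifies the estimand of a regression.

### 3.5 Interactive fixed effects

The conditional variance of $Y_{it}-bX_{it}$ is $S_b=\tau^2+\sigma^2(\beta-b)^2$, where $\tau^2$ is the conditional variance of $Y_{it}-\beta(U_i,V_t)X_{it}$.

**Theorem 6 (Limit of the IFE estimator).** *Let $R/n\to\rho\in(0,1)$.*

*(a) Let Assumption 1 hold with $\tau^2>0$ almost surely. The set $\mathcal B$ of minimizers of $b\mapsto L_\rho[S_b]$ is nonempty and compact, and $\operatorname{dist}(\widehat\beta_{\rm IFE},\mathcal B)\to_P0$. Every $b\in\mathcal B$ satisfies*

$$\mathbb E\big[\sigma^2K_\rho[S_b]\,(\beta-b)\big]=0 .$$

*(b) For every $\gamma$, $\rho$ and $M>0$, there is a design with finitely many types, a binary treatment with strict overlap, and $Y_{it}=\beta(U_i,V_t)X_{it}+e_{it}$ with $1\le\beta\le2$, such that*

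$$\mathbb P(\widehat\beta_{\rm IFE}<-M)\to1.$$

*Given the types, the errors $e_{it}$ are centered normal and independent of $X$.*

The IFE estimator uses the same factor $K_\rho$, evaluated at the variance profile of the residual instead of that of the regressor. Its weights therefore depend on the outcome noise and on the effects themselves.

## 4 Discussion and Extensions

### 4.1 Relation to existing simulations

Table 1 of JW uses a design in which the conditional mean of $X$ has rank one. The PC estimator therefore has no low-rank approximation error there. When the effects are constant ($\pi=0$), its reported bias is negligible. When the effects tend to be larger in low-variance cells ($\pi=0.5$), undoing their $\sqrt n$ normalization gives the following values.

| $n=T$ | 25 | 50 | 75 | 100 | 200 |
|---|---|---|---|---|---|
| $R/n$ | 0.400 | 0.260 | 0.200 | 0.160 | 0.105 |
| Bias of $\widehat\beta_{\rm PC}$ | 0.132 | 0.084 | 0.067 | 0.056 | 0.040 |

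The bias is nearly proportional to $R/n$, and its sign is consistent with weight moving toward low-variance cells. This is only suggestive, because their design has unbounded variances and so violates Assumption 1.

### 4.2 Limitations

We assume that the idiosyncratic shocks are independent over time and that $n$ and $T$ are of the same order. JW need neither restriction. Our results concern probability limits, and we give no distribution theory. The limit in Theorem 5 is an iterated one.

The designs in Theorems 3 and 6(b) depend on $\rho$ and have very unequal variances. They rule out a sign guarantee over all designs. For a given design, Corollary 1(a) bounds the distortion of the PC estimator.

## 5 Conclusions

Once the number of factors is a non-negligible fraction of the panel, it determines which average of treatment effects is estimated. The non-negative weights obtained with few factors can be lost at any positive fraction. The cause is that deleting components reverses the order of the singular values. Filters that preserve this order, and only those, have non-negative weights in every design.

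## Appendix: Proofs

Write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$ where the derivative exists. Let $\mathcal G$ be the set of smooth, odd, compactly supported functions.

We use two facts about matrices with independent standard normal entries (Bai and Silverstein, 2010).

- If the dimensions $N_1\le N_2$ grow proportionally, the extreme singular values are $\sqrt{N_2}\pm\sqrt{N_1}+o_P(\sqrt{N_2})$.
- For an $N\times N$ matrix divided by $\sqrt N$, the empirical distribution of the singular values converges to the quarter-circle law, which has a density on $[0,2]$.

### A.1 Properties of the local spectra

Part (a) of the first lemma adapts the $L^2$ bound of Ajanki, Erdős and Krüger (2019).

**Lemma 1.** *Let $S$ be a positive profile, and let $m$ and $\widetilde m$ be the Stieltjes transforms of $\mu$ and $\nu$.*

*(a) $\nu=\gamma\mu+(1-\gamma)\delta_0$ and $\gamma|1+zm(z)|^2\le1$.*

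*(b) The measure $\Pi=\mathbb E[S\,\mu_U\otimes\nu_V]$ satisfies $\Pi(I\times I)\le|I|^2$ for every interval $I$.*

*(c) The measure $\mu$ has a Lebesgue density $\varphi$.*

*Proof.* Put $q=\mathbb E[Sm_U\widetilde m_V]$. Multiplying the equations in (2) by $m_u$ and $\widetilde m_v$ and averaging gives $1+zm=-q$ and $1+z\widetilde m=-\gamma q$. Hence $\widetilde m=\gamma m-(1-\gamma)/z$, which is the first claim.

Taking imaginary parts in (2) gives

$$\mathbb E[S(u,V)\operatorname{Im}\widetilde m_V]\le\frac{\operatorname{Im}m_u}{|m_u|^2},\qquad \gamma\,\mathbb E[S(U,v)\operatorname{Im}m_U]\le\frac{\operatorname{Im}\widetilde m_v}{|\widetilde m_v|^2}.\tag{5}$$

By the Cauchy–Schwarz inequality,

$$|q|^2\le\mathbb E\Big[S|m_U|^2\frac{\operatorname{Im}\widetilde m_V}{\operatorname{Im}m_U}\Big]\,\mathbb E\Big[S|\widetilde m_V|^2\frac{\operatorname{Im}m_U}{\operatorname{Im}\widetilde m_V}\Big]\le\frac1\gamma .$$

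This proves (a).

Inequality (5) also gives $\mathbb E[S\operatorname{Im}m_U\operatorname{Im}\widetilde m_V]\le1$. For $I=[x-\eta,x+\eta]$ we have $\operatorname{Im}m_u(x+\mathrm i\eta)\ge\mu_u(I)/|I|$, and likewise for $\nu_v$. This proves (b).

By (a), $|zm(z)|$ is bounded, so $\mu$ has a density away from zero. By (b) and positivity of $S$, $\mu_U(\{0\})\nu_V(\{0\})=0$ almost surely. Since $U$ and $V$ are independent, $\gamma\mu(\{0\})^2\le\mu(\{0\})\nu(\{0\})=0$. ∎

**Lemma 2.** *Let $S$ be a positive profile and let $f\in\mathcal F$. For almost every $(u,v)$, (3) converges absolutely and equals $\iint f[x,y]\,d\mu_u\,d\nu_v$. There are $g_j\in\mathcal G$ with*

$$\int(f-g_j)^2d\mu\to0,\qquad\mathbb E[S|K_f-K_{g_j}|]\to0.$$

*For $g\in\mathcal G$,*

$$K_g(u,v)=-\lim_{\eta\downarrow0}\frac1\pi\int g(x)\operatorname{Im}[m_u\widetilde m_v](x+\mathrm i\eta)\,dx.\tag{6}$$

*Proof.* Covering the diagonal by small squares and using Lemma 1(b) shows that it is $\Pi$-null. By symmetry, so is the anti-diagonal. The integrand in (3) is the average of $f[x,y]$ and $f[x,-y]$, so it suffices to study $f[x,y]$.

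Multiply $f$ by a smooth even cutoff that equals one near the supports. The result is a Lipschitz function plus finitely many steps, at points $\theta_k\ne0$. Let $g_j$ be its convolutions with even mollifiers of shrinking width. Both $|f[x,y]|$ and $|g_j[x,y]|$ are bounded by a constant multiple of

$$1+\sum_k\frac1{\max(|x-\theta_k|,|y-\theta_k|)}.\tag{7}$$

To see this, consider a unit step smoothed over $[\theta_k-\epsilon,\theta_k+\epsilon]$, and let $d$ be the maximum in (7). If $d\le2\epsilon$, use the Lipschitz constant $O(1/\epsilon)$. If $d>2\epsilon$, then either the two values coincide or $|x-y|\ge d/2$.

By Lemma 1(b), $\Pi(d\le r)\le4r^2$, so (7) is $\Pi$-integrable. Neither $\mu$ nor $\nu$ has an atom at $\theta_k$. Dominated convergence gives the first claims.

For (6), note that $-1/((x-z)(y-z))$ is the divided difference of $x\mapsto1/(x-z)$. Before the limit is taken, the right side of (6) therefore equals $\iint g^\eta[x,y]\,d\mu_u\,d\nu_v$, where $g^\eta$ is the convolution of $g$ with the Poisson kernel. The derivative of $g^\eta$ converges uniformly to $g'$. ∎

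Let $M_k(u)=\int x^{2k}d\mu_u$ and $N_k(v)=\int y^{2k}d\nu_v$. Expanding (2) at infinity gives $M_0=N_0=1$ and

$$M_k(u)=\sum_{j+l=k-1}M_j(u)\,\mathbb E[S(u,V)N_l(V)],\qquad N_k(v)=\gamma\sum_{j+l=k-1}N_l(v)\,\mathbb E[S(U,v)M_j(U)].\tag{8}$$

### A.2 Proofs for Section 3.1

Call an array *admissible* if its entries are a fixed function of $(U_i,V_t,\varepsilon_{it})$ with finite second moment and bounded conditional variance. We enlarge $\varepsilon_{it}$ by independent normal variables when needed.

The sample mean of any integrable function of $(U_i,V_t,\varepsilon_{it})$ converges in probability to its expectation. To see this, truncate the function and replace it by its conditional mean using Chebyshev's inequality. Then approximate that mean in $L^1$ by sums of products $h_1(u)h_2(v)$ and apply the ergodic theorem.

**Lemma 3.** *Let $X$ and $W$ be admissible. Suppose the conditional variance $S$ of $X$ is positive, and let $\Gamma$ be the conditional covariance of $W$ and $X$. Put $A=X/\sqrt T$ and $B=W/\sqrt T$, and let $f\in\mathcal F$.*

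*(a) The symmetrized empirical distribution $\widehat\mu$ of the $n$ singular values of $A$ converges weakly to $\mu$ in probability.*

*(b) $n^{-1}\langle B,f(A)\rangle\to_P\mathbb E[\Gamma K_f]$, and*

$$\mathbb E[SK_f^2]\le\int f^2d\mu.\tag{9}$$

*(c) $\mathbb E[SK_f\mid U]=\int xf(x)\,d\mu_U$ and $\gamma\,\mathbb E[SK_f\mid V]=\int yf(y)\,d\nu_V$.*

*(d) If $R/n\to\rho\in(0,1)$, then $n^{-1}\langle B,A-A_R\rangle\to_P\mathbb E[\Gamma K_\rho]$ and $n^{-1}\|A-A_R\|_2^2\to_PL_\rho[S]$.*

*Proof.* Positivity of $S$ is not used before Step 5.

**Step 1: polynomials.** Suppose $X$ and $W$ are bounded and conditionally centered, and let $f(x)=x^{2k-1}$. Then

$$\frac1n\langle B,f(A)\rangle=\frac1{nT^k}\sum W_{i_1t_1}X_{i_2t_1}X_{i_2t_2}\cdots X_{i_kt_k}X_{i_1t_k}.$$

This is a sum over closed walks of length $2k$ that alternate between units and periods. Condition on all types.

A walk contributes to the mean only if it uses each of its cells at least twice. Walks with at most $k$ vertices contribute $O(1/n)$ in total. The others traverse a plane tree with $k$ edges, each edge twice. The first edge has weight $\Gamma$ and every other edge has weight $S$.

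Two walks contribute to the variance only if they share a cell and jointly use every cell at least twice. They then have at most $2k+1$ vertices, so the conditional variance is $O(1/n)$.

For each tree, the average over labels of the product of edge weights converges to its expectation under independent types. For edge weights of product form this is the ergodic theorem. The general case follows by bounded $L^1$ approximation, one edge at a time.

The normalization gives a factor $\gamma$ to each unit vertex other than the root. Deleting the first edge splits a plane tree into two rooted plane trees. Hence the weighted sums over trees with a given root type satisfy the recursion (8), and equal $M_j(u)$ and $N_l(v)$. The limit is therefore

$$\mathbb E\Big[\Gamma\sum_{j+l=k-1}M_j(U)N_l(V)\Big]=\mathbb E[\Gamma K_f].$$

Taking $W=X$ shows that all moments of $\widehat\mu$ converge to those of $\mu$. Claim (c) for odd polynomials is (8).

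**Step 2: smooth functions.** Let $g\in\mathcal G$. Choose odd polynomials $P$ that approximate $g$ in $C^1$ on an interval containing the supports. By convergence of moments,

$$n^{-1}\|g(A)-P(A)\|_2^2=\int(g-P)^2d\widehat\mu\to_P\int(g-P)^2d\mu .$$

Also, $|K_g-K_P|$ is at most the supremum of $|g'-P'|$ on that interval. This gives (c) and the convergence in (b) for $g$.

**Step 3: unbounded entries.** Let $\widetilde A=\begin{pmatrix}0&A\\A'&0\end{pmatrix}$ denote the symmetric dilation of $A$. For odd $g$, the matrix $g(\widetilde A)$ is the dilation of $g(A)$. For symmetric matrices with eigenpairs $(\lambda_j,e_j)$ and $(\bar\lambda_k,\bar e_k)$,

$$\|g(H)-g(\bar H)\|_2^2=\sum_{j,k}\big(g(\lambda_j)-g(\bar\lambda_k)\big)^2(e_j'\bar e_k)^2.$$

It follows that

$$\|g(A)-g(\bar A)\|_2\le\sup|g'|\,\|A-\bar A\|_2.\tag{10}$$

Truncate and recenter the conditionally centered arrays $X$ and $W$. As the truncation level grows, the mean square errors vanish, and the truncated conditional variance and covariance converge boundedly to $S$ and $\Gamma$. By (8), the local spectra converge weakly, so $K_g$ converges boundedly. Inequality (10) extends the convergence in (b), for $g\in\mathcal G$, to all centered admissible arrays. Claim (a) extends because $\sum_r(s_r(A)-s_r(\bar A))^2\le\|A-\bar A\|_2^2$.

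**Step 4: conditional means.** Each conditional mean is a finite sum of products $h_1(u)h_2(v)$ plus a remainder of arbitrarily small mean square. The remainders are handled by the two inequalities of Step 3 and by Cauchy–Schwarz. It remains to treat perturbations of a fixed rank $r$.

Such a perturbation of $A$ does not affect (a), by interlacing. It changes each resolvent of $\widetilde A$ by a matrix of rank at most $2r$ and bounded norm. Since $g$ is a uniform limit on $\mathbb R$ of linear combinations of the functions $1/(x-z)$ with $z\notin\mathbb R$, it changes $g(A)$ by $o(\sqrt n)$ in Frobenius norm.

A rank-$r$ part $\Delta$ of $B$ has $\|\Delta\|_2=O_P(\sqrt n)$. Hence

$$n^{-1}|\langle\Delta,g(A)\rangle|\le n^{-1}\sqrt r\,\|\Delta\|_2\sup|g|=o_P(1).$$

This proves (a) in general, and the convergence in (b) for $g\in\mathcal G$.

**Step 5: general $f$.** For $g\in\mathcal G$, take $W_{it}=K_g(U_i,V_t)\{X_{it}-\mathbb E(X_{it}\mid U_i,V_t)\}$. Then $\Gamma=SK_g$ and $\mathbb EW_{it}^2=\mathbb E[SK_g^2]$. Passing to the limit in $|\langle B,g(A)\rangle|\le\|B\|_2\|g(A)\|_2$ gives (9) for $g$.

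Now take $g_j$ from Lemma 2. By (9), $\sqrt SK_{g_j}$ is Cauchy in $L^2$, and by Lemma 2 its limit is $\sqrt SK_f$. Thus (9) and (c) hold for $f$. Since $|\Gamma|/\sqrt S$ is bounded, $\mathbb E[\Gamma K_{g_j}]\to\mathbb E[\Gamma K_f]$.

The function $(f-g_j)^2$ is locally bounded, continuous $\mu$-almost everywhere, and $o(x^2)$ at infinity. Also $\int x^2d\widehat\mu=O_P(1)$. Hence

$$n^{-1}\|f(A)-g_j(A)\|_2^2\to_P\int(f-g_j)^2d\mu.$$

Letting $j\to\infty$ proves (b).

**Step 6: a given number of components.** Let $f(x)=x1\{|x|\le\theta\}$, and let $\widehat R$ be the number of singular values of $A$ above $\theta$. By (a) and Lemma 1(c), $\widehat R/n\to_P\rho$. Since $s_{R+1}(A)^2\le\|A\|_2^2/R=O_P(1)$,

$$\frac1n\|A-A_R-f(A)\|_2^2\le\frac{|\widehat R-R|}n\max\{\theta^2,s_{R+1}(A)^2\}=o_P(1).$$

The first part of (d) follows from (b). The second follows by taking $W=X$ and using (c). ∎

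**Proof of Theorem 1.** Apply Lemma 3 with $W=Y$, for which $\Gamma=\sigma^2\beta$, and with $W=X$. Lemma 3(c) gives the mean and the margins of the weights. ∎

**Proof of Corollary 1.** We have $\delta\,\mathbb E\sigma^2=\int_{|x|>\theta}x^2d\mu\le4\rho\sup\sigma^2$. By (4), $K_\rho\le1$, and $\mathbb E[w^*(1-K_\rho)]=\delta$. Part (a) then follows from

$$(1-\delta)(\beta_\rho-\beta^*)=-\mathbb E[w^*(1-K_\rho)(\beta-\beta^*)].$$

If $\sigma^2$ depends only on $u$, then (2) shows that $\nu_v$ does not depend on $v$. Hence $w_f$ equals its non-negative margin $\mathbb E[w_f\mid U]$. The other case of (b) is symmetric.

For additive $\beta$, replacing $w_f$ by the product of its margins leaves $\mathbb E[w_f\beta]$ unchanged. This product is non-negative with mean one, which proves (c). ∎

### A.3 Proofs for Section 3.2

**Proof of Theorem 2.** By scale invariance, assume $\mathbb E[1/a]=\mathbb E[1/b]=1$. Consider the two equations

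$$\zeta\widetilde\zeta+1=z\,\mathbb E\frac1{z+a\widetilde\zeta},\qquad \mathbb E\frac1{z+a\widetilde\zeta}=\mathbb E\frac1{z+b\zeta}.$$

They are holomorphic near the solution $(z,\zeta,\widetilde\zeta)=(0,\mathrm i,\mathrm i)$. There the Jacobian in $(\zeta,\widetilde\zeta)$ has rows $(\mathrm i,\mathrm i)$ and $(-1,1)$, so it is invertible. The implicit function theorem gives holomorphic solutions $\zeta(z),\widetilde\zeta(z)$ near zero, with $\zeta\widetilde\zeta=-1-\mathrm iz+O(z^2)$.

Put $m_u=-1/(z+a(u)\widetilde\zeta)$ and $\widetilde m_v=-1/(z+b(v)\zeta)$. The two equations imply $\mathbb E[am_U]=\zeta$ and $\mathbb E[b\widetilde m_V]=\widetilde\zeta$, so (2) holds. For small $z$ in the upper half-plane, these functions are bounded and have positive imaginary parts. They are therefore the unique solution of (2).

In particular, $\mu$ has a continuous density near zero, with value $1/\pi$ at zero. Hence $\theta\to0$ as $\rho\uparrow1$.

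Let $h=1/a+1/b-1$. Uniformly in $(u,v)$,

$$\sigma^2m_u\widetilde m_v=\frac1{(z/a+\widetilde\zeta)(z/b+\zeta)}=-1-\mathrm izh+O(z^2).$$

For small $\theta$, apply (6) to mollifications of $x1\{|x|\le\theta\}$ and pass to the limit using (9). This gives, almost surely,

$$\sigma^2K_\rho=-\frac1\pi\int_{-\theta}^\theta x\operatorname{Im}[\sigma^2m_u\widetilde m_v](x)\,dx=\frac{2\theta^3}{3\pi}\,h+O(\theta^4).$$

Dividing by the expectation and using $\mathbb Eh=1$ completes the proof. ∎

The next lemma identifies $K_\rho$ as the derivative of the residual variance with respect to the profile.

**Lemma 4.** *Let $X$ and $W$ be admissible, and suppose the conditional variance $S_t$ of $X+tW$ is positive for every $t\in\mathbb R$. Then $\ell(t)=L_\rho[S_t]$ is locally Lipschitz, and*

$$\ell'(t)=\mathbb E\big[(\partial_tS_t)K_\rho[S_t]\big]$$

*for almost every $t$. The right side vanishes at every local minimizer of $\ell$.*

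*Proof.* Let $R/n\to\rho$. Put $E_t=X+tW-(X+tW)_R$ and $Q(t)=\|E_t\|_2^2/(nT)$. By Lemma 3(d), $Q(t)\to_P\ell(t)$.

Distance to a set is 1-Lipschitz, so $\sqrt Q$ has Lipschitz constant $\|W\|_2/\sqrt{nT}$. Hence $\sqrt\ell$ is Lipschitz.

Keeping the rank-$R$ approximation fixed while moving from $t$ to $t+h$ gives $Q(t+h)\le\|E_t+hW\|_2^2/(nT)$. The conditional covariance of $W$ and $X+tW$ is $\partial_tS_t/2$. Lemma 3(d) therefore gives, for all $h$,

$$\ell(t+h)\le\ell(t)+h\,\mathbb E\big[(\partial_tS_t)K_\rho[S_t]\big]+h^2\,\mathbb EW_{it}^2 .$$

Both remaining claims follow by letting $h\to0$ from either side. ∎

We now construct the chain. Fix $k\ge1$ and choose $p$ with $kp<\rho<(k+1)p<1$. Let the types be i.i.d. with

$$\mathbb P(U=j)=p,\qquad\mathbb P(V=j)=\gamma p,\qquad j=0,\dots,k,$$

and put the remaining probability on one further type. Define

$$\mathcal D=\{(j,j):0\le j\le k\},\qquad\mathcal H=\{(j-1,j):1\le j\le k\},\qquad S_{\lambda,\eta}=1_{\mathcal D}+\lambda^21_{\mathcal H}+\eta^2 .$$

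**Lemma 5.** *There are $c_1,c_2>0$ such that, for all $\lambda\ge0$ and $\eta>0$,*

$$c_1(1+\lambda)^{-k}-\eta\le L_\rho[S_{\lambda,\eta}]^{1/2}\le c_2\lambda^{-k}+\eta .$$

*Proof.* Let $\xi$ and $\bar\xi$ be independent standard normal arrays, and let $A_\lambda$ have entries $(1_{\mathcal D}+\lambda1_{\mathcal H})(U_i,V_t)\,\xi_{it}/\sqrt T$. Then $\sqrt TA_\lambda+\eta\bar\xi$ has profile $S_{\lambda,\eta}$. The term $\eta\bar\xi$ changes the root mean square distance to the rank-$R$ matrices by at most $\eta+o_P(1)$. By Lemma 3(d), it suffices to bound $n^{-1}\sum_{r>R}s_r(A_\lambda)^2$.

Choose $\epsilon>0$ with $kp+\epsilon<\rho$ and $\rho+2\epsilon<(k+1)p$. The statements below hold with probability approaching one.

Each type $0,\dots,k$ has $pn+o_P(n)$ units and $pn+o_P(n)$ periods. Let $N$ be the smallest of these counts. Keep $N$ rows and $N$ columns of each type, and set the rest to zero.

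By the quarter-circle law, there is $c_0\in(0,1)$ such that each of the $2k+1$ relevant blocks of $\xi/\sqrt T$ has at most $\epsilon n/(4k+2)$ singular values outside $[c_0,1/c_0]$. Move those singular values into this interval.

Altogether we have changed $A_\lambda$ by a matrix of rank at most $\epsilon n$. Apart from zero rows and columns, the result is

$$J_\lambda=\begin{pmatrix}D_0&\lambda H_1&&\\&D_1&\ddots&\\&&\ddots&\lambda H_k\\&&&D_k\end{pmatrix},$$

where all $D_j$, $H_j$ and their inverses have norm at most $1/c_0$.

Back substitution gives $\|J_\lambda^{-1}\|\le C(1+\lambda)^k$, where $C$ depends only on $c_0$ and $k$.

For $\lambda>0$ and $x_0\in\mathbb R^N$, define $x_j=-\lambda^{-1}H_j^{-1}D_{j-1}x_{j-1}$ for $j=1,\dots,k$. The stacked vectors $x$ form an $N$-dimensional space on which $J_\lambda x=(0,\dots,0,D_kx_k)$. Hence $s_{kN+1}(J_\lambda)\le C\lambda^{-k}$, after enlarging $C$.

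Interlacing now yields

$$s_{R+1}(A_\lambda)\le C\lambda^{-k},\qquad s_{R+\lfloor\epsilon n\rfloor}(A_\lambda)\ge s_{(k+1)N}(J_\lambda)\ge C^{-1}(1+\lambda)^{-k}.$$

These give the two bounds, with $c_1=\sqrt\epsilon/C$ and $c_2=C$. ∎

**Proof of Theorem 3.** Choose $k$ with $k-1>2|b-3/2|$, and put $\ell(\lambda)=L_\rho[S_{\lambda,\eta}]$. By Lemma 5, we can choose first $\Lambda>1$ and then $\eta>0$ so that

$$\{\ell(\Lambda)/\ell(1)\}^{1/2}<\Lambda^{-(k-1)}.$$

Apply Lemma 4 to the arrays $1_{\mathcal D}\xi+\eta\bar\xi$ and $1_{\mathcal H}\xi$. For almost every $\lambda$,

$$\frac{\lambda\ell'(\lambda)}{2\ell(\lambda)}=\frac{\lambda^2}{\lambda^2+\eta^2}\,\omega(\lambda),$$

where $\omega(\lambda)=\mathbb E[w_\rho1_{\mathcal H}]$ is the total PC weight on $\mathcal H$ under the profile $S_{\lambda,\eta}$. The integral of the left side over $[1,\Lambda]$ against $d\lambda/\lambda$ is less than $-(k-1)\log\Lambda$. Hence $\omega(\lambda)<-(k-1)$ for some $\lambda\in[1,\Lambda]$.

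Fix this $\lambda$, and choose $c>0$ with $c\sup S_{\lambda,\eta}\le1/4$. Let $X_{it}$ be conditionally Bernoulli with variance $cS_{\lambda,\eta}$. Strict overlap holds because $\eta>0$, and the factor $c$ does not affect the weights. Set

$$\beta=\frac32+\frac{b-3/2}{\omega(\lambda)}\,1_{\mathcal H}.$$

Then $1\le\beta\le2$ and $\mathbb E[w_\rho\beta]=b$. Theorem 1(b) completes the proof. ∎

### A.4 Proofs for Section 3.3

**Proof of Theorem 4.** Under (a), the integrand in (3) is non-negative, which gives (b). Since the weights have mean one, (b) implies (c).

Suppose that (a) fails. By left continuity, there are $0<x_0<y_0$, neither a break point, with $x_0f(x_0)>y_0f(y_0)\ge0$. Let $U_i$ and $V_t$ be i.i.d. Bernoulli with a small success probability $p$. Let $X$ be conditionally centered normal with profile

$$S(1,0)=x_0^2,\qquad S(0,1)=y_0^2/\gamma,\qquad S(0,0)=S(1,1)=p .$$

As $p\to0$, recursion (8) gives

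$$(M_1(1),M_2(1))\to(x_0^2,x_0^4),\qquad(N_1(1),N_2(1))\to(y_0^2,y_0^4).$$

Thus $\mu_1$ and $\nu_1$ converge weakly to the symmetric two-point laws on $\pm x_0$ and $\pm y_0$.

We also need to locate their supports. The singular values of the $(1,0)$ and $(0,1)$ blocks of $X/\sqrt T$ are within $O(\sqrt p)+o_P(1)$ of $x_0$ and $y_0$, respectively. The other two blocks have norm $O(\sqrt p)+o_P(1)$. By Weyl's inequality and Lemma 3(a), $\mu$ is supported within $O(\sqrt p)$ of $\{0,\pm x_0,\pm y_0\}$. By Lemma 1(a), so is $\nu$. The same holds for $\mu_1\le\mu/p$ and $\nu_1\le\nu/p$.

On a fixed neighborhood of these five points, $f$ is Lipschitz. Hence $f[x,y]$ is bounded on the supports, uniformly for small $p$. It is also continuous at $(\pm x_0,\pm y_0)$. Therefore

$$K_f(1,1)\to\frac{x_0f(x_0)-y_0f(y_0)}{x_0^2-y_0^2}<0 .$$

For small $p$ we also have $\int xf(x)\,d\mu>0$, because $f$ is positive near $x_0$. So $w_f(1,1)<0$.

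Take $Y_{it}=\beta(U_i,V_t)X_{it}$ with $\beta=1+M\,1\{u=v=1\}$. For large $M$ we get $\beta_f<0$, so (c) fails. ∎

**Proof of Corollary 2.** We have $\sup_s|f^{\rm trim}_\theta(s)-f^{\rm trim}_{\theta'}(s)|\le2|\theta-\theta'|$. The numerator and denominator of (1), divided by $n\sqrt T$, are therefore Lipschitz in $\theta$ with constants $O_P(1)$. Their convergence in Lemma 3(b) is thus uniform on compact subsets of $(0,\infty)$.

The limiting denominator $\int\min(x^2,\theta^2)\,d\mu$ is bounded away from zero on such sets. By Lemmas 1(c) and 3(a), $\widehat\theta$ lies in a fixed such set with probability approaching one. The weights are non-negative by Theorem 4. ∎

### A.5 Proof for Section 3.4

**Proof of Theorem 5.** For the ridge filter, the integrand in (3) is $\eta^2/\{(x^2+\eta^2)(y^2+\eta^2)\}$. Thus $K_f=\alpha(u)\widetilde\alpha(v)$, where $m_u(\mathrm i\eta)=\mathrm i\alpha(u)$ and $\widetilde m_v(\mathrm i\eta)=\mathrm i\widetilde\alpha(v)$. Equation (2) becomes

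$$1/\alpha(u)=\eta+\mathbb E[\sigma^2(u,V)\widetilde\alpha(V)],\qquad1/\widetilde\alpha(v)=\eta+\mathbb E[\sigma^2(U,v)\alpha(U)].$$

By Lemma 1(a), $\mathbb E\alpha=\mathbb E\widetilde\alpha=:\bar\alpha$.

Let $c=\inf\sigma^2$ and $C=\sup\sigma^2$. Both $\alpha$ and $\widetilde\alpha$ lie between $1/(\eta+C\bar\alpha)$ and $1/(c\bar\alpha)$. Taking expectations gives

$$c\bar\alpha^2\le1\le\eta\bar\alpha+C\bar\alpha^2.$$

For $\eta\le1$, the weights $w_\eta=\sigma^2\alpha\widetilde\alpha/\mathbb E[\sigma^2\alpha\widetilde\alpha]$ are therefore uniformly bounded above and away from zero. Their margins are $(1-\eta\alpha)/(1-\eta\bar\alpha)$ and $(1-\eta\widetilde\alpha)/(1-\eta\bar\alpha)$, which equal $1+O(\eta)$. The same bounds give $\limsup_{\eta\downarrow0}\sup w_\eta\le\kappa^2$.

The function $\log(w_\eta/w_{\eta'})$ is a sum of uniformly bounded functions of $u$ and of $v$. Hence, for a constant $C'$,

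$$\mathbb E(w_\eta-w_{\eta'})^2\le C'\,\mathbb E[(w_\eta-w_{\eta'})\log(w_\eta/w_{\eta'})]=O(\eta+\eta').$$

So $w_\eta$ converges in $L^2$ to a balanced $w^\circ\le\kappa^2$ that is bounded away from zero.

For any balanced $w$, additivity of $\log(w_\eta/w^*)$ gives $\mathbb E[(w-w^\circ)\log(w_\eta/w^*)]=0$. By dominated convergence,

$$\mathbb E[(w-w^\circ)\log(w^\circ/w^*)]=0.\tag{11}$$

This yields the Pythagorean identity of Csiszár (1975),

$$\mathbb E[w\log(w/w^*)]=\mathbb E[w\log(w/w^\circ)]+\mathbb E[w^\circ\log(w^\circ/w^*)].$$

Hence $w^\circ$ is the unique minimizer.

Finally, $w^\circ-1$ is orthogonal to additive functions. Using (11) with $w=1$,

$$\mathbb E(w^\circ-1)^2\le\kappa^2\,\mathbb E[(w^\circ-1)\log w^\circ]=\kappa^2\,\mathbb E[(w^\circ-1)\ddot l\,].$$

Also $\mathbb E[w^\circ\beta]-\mathbb E\beta=\mathbb E[(w^\circ-1)\ddot\beta]$, where $\beta$ is bounded because $c>0$. Theorem 1(a) and two applications of the Cauchy–Schwarz inequality give the bound. ∎

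### A.6 Proofs for Section 3.5

Lemma 5 shows that extra noise in some cells can lower the residual variance. Extra noise spread evenly over all cells cannot.

**Lemma 6.** *If $S$ is a positive profile and $c>0$, then $L_\rho[S+c]>L_\rho[S]$.*

*Proof.* Apply Lemma 4 with $W$ an independent standard normal array, so that $S_t=S+t^2$. It then suffices to show that $\mathbb EK_\rho>0$ for every profile bounded away from zero.

Let $g\in\mathcal G$ vanish near zero and satisfy $xg(x)\ge0$. By Lemma 1, $m$ is bounded near the support of $g$. It has boundary values almost everywhere there, with $\operatorname{Im}m=\pi\varphi$. Averaging (6) and using $\widetilde m=\gamma m-(1-\gamma)/z$ gives

$$\mathbb EK_g=\int\frac{g(x)}x\,\{1-\gamma-2\gamma x\operatorname{Re}m(x)\}\,\varphi(x)\,dx .$$

The inequality $\gamma|1+xm|^2\le1$ says that the term in braces is at least $\gamma x^2|m|^2$. Hence

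$$\mathbb EK_g\ge\gamma\pi^2\int xg(x)\varphi(x)^3dx.$$

Let $g$ tend boundedly and almost everywhere to $x1\{|x|\le\theta\}$. By (9) and Fatou's lemma, $\mathbb EK_\rho\ge\gamma\pi^2\int_{-\theta}^\theta x^2\varphi^3dx>0$. ∎

**Proof of Theorem 6.** (a) Let $Q(b)$ be the IFE objective divided by $nT$. By Lemma 3(d), $Q(b)\to_PL_\rho[S_b]$. The convergence is uniform on compact sets, because $\sqrt Q$ has Lipschitz constant $\|X\|_2/\sqrt{nT}=O_P(1)$. Moreover,

$$\sqrt{Q(b)}\ge\frac{|b|\,\|X-X_R\|_2-\|Y\|_2}{\sqrt{nT}},$$

and $\|X-X_R\|_2^2/(nT)\to_PL_\rho[\sigma^2]>0$. So $\widehat\beta_{\rm IFE}=O_P(1)$, and the limiting objective is continuous and coercive. This proves convergence to $\mathcal B$. The first-order condition is Lemma 4, with $\partial_bS_b=-2\sigma^2(\beta-b)$.

(b) Use the chain with $k=1$, and consider the quadratic in $b$

$$\bar S_b=1_{\mathcal D}+(2-b)^21_{\mathcal H}+\eta^2\{1+(1-b)^2\}.$$

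It equals $\bar\tau^2+\bar\sigma^2(\beta-b)^2$, where

$$\bar\sigma^2=1_{\mathcal H}+\eta^2,\qquad\beta=\frac{2\cdot1_{\mathcal H}+\eta^2}{1_{\mathcal H}+\eta^2}\in[1,2],\qquad\bar\tau^2\ge\eta^2.$$

For a small $c>0$, take $X$ conditionally Bernoulli with variance $c\bar\sigma^2$, and take $e$ conditionally independent of $X$ and centered normal with variance $c\bar\tau^2$. Then $S_b=c\bar S_b$, so $\mathcal B$ is the set of minimizers of $L_\rho[\bar S_b]$.

Put $M_0=M+3$. Lemma 5 gives

$$\inf_{|b-2|\le M_0}L_\rho[\bar S_b]^{1/2}\ge\frac{c_1}{1+M_0}-\eta(M_0+2),\qquad L_\rho[\bar S_{2+\Lambda}]^{1/2}\le\frac{c_2}\Lambda+\eta(\Lambda+2).$$

Choose $\Lambda$ large and then $\eta$ small, so that the second bound is below the first. Then no minimizer lies within $M_0$ of $2$.

For $\Delta>0$, the difference $\bar S_{2+\Delta}-\bar S_{2-\Delta}=4\eta^2\Delta$ is a positive constant. By Lemma 6, no minimizer exceeds $2$. Hence $\mathcal B\subset(-\infty,-M-1)$, and part (a) completes the proof. ∎
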